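# Minimum cross-entropy analysis under indefinite quadratic constraints: strong duality with a sharp dimension-free bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Rajasekera proved a strong duality theorem for minimum cross-entropy problems with convex quadratic constraints on a finite state space. We remove the convexity assumption by extending their dual to a sequence of concave programs indexed by a degree $N$. The dual values converge to the primal value without any constraint qualification. After the constraints are normalized, the $N$th dual value is at least $NF^2/(NF+2\Lambda^2)$, where $F$ is the value of the problem in which the largest constraint violation is penalized with an arbitrary weight $\Lambda>0$. Neither the number of states nor the number of constraints appears in this bound. When the penalty is exact, the duality gap is at most $2\Lambda^2/N$. For these duals the bound is asymptotically attained at every positive value of $NF/\Lambda^2$, so the constant 2 is best possible. Under a constraint qualification, we also convert dual solutions into feasible $\varepsilon$-optimal distributions.

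*Key words:* Minimum cross-entropy, indefinite quadratic constraints, geometric programming, duality theory, Perron–Frobenius theory.

## 1. Introduction

For probability vectors $q$ and $p$ on $n$ states, the cross-entropy is $I(q\|p)=\sum_i q_i\log(q_i/p_i)$. Minimum cross-entropy analysis selects, among the distributions compatible with given information, one that is closest in this sense to a prior $p$. Bounds on expectations give linear constraints. Bounds on the expectation of a function of two independent observations give quadratic constraints, which need not be convex. An upper bound on a variance is an example.

Zhang and Brockett [19] studied convex quadratic constraints. Fang and Rajasekera [7] derived a concave geometric dual for that case. Their main theorem says that the primal is consistent exactly when the dual value is finite, and that the two values then agree. Entropy duality has since been developed for general convex constraints; see Léonard [12]. Without convexity, constant multipliers can leave a gap.

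Polynomial multipliers are the standard remedy in polynomial optimization [11, 17]. Related de Finetti hierarchies handle linear constraints on the factors of a bilinear problem [3], local constraints on convex bodies [18] and, most recently, global inequality constraints [14]. These works concern polynomial objectives. For entropy objectives, Risteski [16] and Jain, Koehler and Risteski [10] bound the error of convex hierarchies for the Ising free energy, and Bach [1] gives sum-of-squares relaxations of divergences. This literature makes it natural to expect that some hierarchy closes our gap. Our contribution is a dual with an explicit dimension-free error bound whose worst case can be determined exactly in the limit of large degree. We know of no earlier result of this kind for cross-entropy under nonconvex constraints.

Several ingredients are borrowed. Trading mutual information against correlation through Pinsker's inequality is the idea of correlation rounding and of information-theoretic de Finetti theorems [2, 4, 10]. Conditional entropy is used as a convex surrogate in [15, 16]. The variational formula for a Perron root comes from the large deviation theory of Markov chains [6].

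In Section 2 we derive the dual programs and weak duality. In Section 3 we construct dual solutions and prove the bound and the strong duality theorem. Section 4 shows that the bound is sharp for these duals. Dual-to-primal conversion is treated in Section 5, and computation in Section 6.

## 2. The indefinite minimum cross-entropy problem

Let $S=\{1,\dots,n\}$, let $\Delta$ be the set of probability vectors on $S$, and fix $p\in\Delta$ with positive components. The problem is the following.

**Program P**

$$\text{Min}\quad G(q)=I(q\|p)$$
$$\text{s.t.}\quad q\in\Delta,\qquad g_k(q)=\tfrac12q^TH_kq+b_k^Tq+c_k\le0,\quad k=1,\dots,r.$$

Here the $H_k$ are **arbitrary symmetric matrices**. Denote the optimum value by $G^*$, with $G^*=+\infty$ if Program P is inconsistent.

On $\Delta$ we have $g_k(q)=q^TK_kq$, where

$$K_k=\tfrac12\left(H_k+b_k\mathbf 1^T+\mathbf 1b_k^T\right)+c_k\mathbf 1\mathbf 1^T .$$

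Multiplying each constraint by a positive number, we assume throughout that *the entries of each $K_k$ lie in an interval of length 2*. With $\langle\cdot,\cdot\rangle$ the entrywise inner product, this gives

$$|\langle K_k,Z\rangle|\le\sum_{i,j}|Z_{ij}|\qquad\text{whenever }\sum_{i,j}Z_{ij}=0. \tag{1}$$

For $\Lambda>0$, define the violation and the penalized value by

$$v(q)=\max\{0,g_1(q),\dots,g_r(q)\},\qquad F(\Lambda)=\min_{q\in\Delta}\{G(q)+\Lambda v(q)\}.$$

Then $0\le F(\Lambda)\le G^*$. We call $\Lambda$ *exact* if $F(\Lambda)=G^*$. We shall often use Pinsker's inequality $I(q\|u)\ge\frac12\|q-u\|_1^2$.

For $y\in\mathbb R^n$, put

$$W(y)=-\log\sum_ip_ie^{y_i},\qquad u(y)_i=p_ie^{y_i+W(y)} .$$

The function $W$ is concave, $u(y)\in\Delta$, and direct substitution gives

$$G(q)-y^Tq-W(y)=I(q\|u(y))\ge0\qquad(q\in\Delta). \tag{2}$$

This is the geometric inequality of [7], together with its remainder.

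Constant multipliers do not suffice for Program P. Take $n=2$, $p$ uniform and $s=q_1-q_2$, with constraints $-s\le0$ and $(1-s)(s+\beta)\le0$, where $0<\beta<1$. Only $s=1$ is feasible, so $G^*=\log2$. Both constraint functions average to zero when $s=1$ and $s=-\beta$ receive weights $\beta/(1+\beta)$ and $1/(1+\beta)$. The Lagrangian dual value is therefore at most the corresponding average of $G$, which tends to zero with $\beta$.

We shall instead average several copies of (2), with weights depending on $q$. For a word $x=(x_1,\dots,x_N)\in S^N$, write $q^x=q_{x_1}\cdots q_{x_N}$. These weights sum to one. The set $S^0$ consists of the empty word, with weight one.

**Program D$_N$**

$$\text{Sup}\quad V(y)=\min_{x\in S^N}W(y_x)$$
$$\text{s.t.}\quad\sum_{x\in S^N}q^x\,y_x^Tq+\sum_{k=1}^r\lambda_k(q)g_k(q)=\sigma(q)\quad\text{for all }q\in\Delta. \tag{3}$$

The variables are vectors $y_x\in\mathbb R^n$, polynomials $\lambda_k$ of degree at most $N$ with nonnegative coefficients, and a sum $\sigma$ of squares of affine functions.

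The objective is concave, and (3) is a finite system of linear equations in the coefficients. With $\sigma=0$, the program is a geometric program in convex form. Denote the value of Program D$_N$ by $V_N$. Setting $y_{xi}=y_x$ shows that $V_N\le V_{N+1}$.

Degree zero contains the dual of [7]. There $H_k=A_k^TA_k$, and a dual point consists of $\lambda_k\ge0$, vectors $z_k$, and $y^0=-\sum_k(A_k^Tz_k+\lambda_kb_k)$. Its value is $W(y^0)+c$, where $c=\sum_k(c_k\lambda_k-|z_k|^2/2\lambda_k)$. Indices with $\lambda_k=0$ have $z_k=0$ and are omitted. The choice

$$y=y^0-c\mathbf 1,\qquad\sigma(q)=\sum_k\frac{|\lambda_kA_kq-z_k|^2}{2\lambda_k}$$

is feasible for Program D$_0$ and has the same value.

Our first observation is a weak duality theorem with a remainder. We write $u_x=u(y_x)$.

**Theorem 1.** *If $q$ is feasible for Program* P *and $(y,\lambda,\sigma)$ is feasible for Program* D$_N$, *then*

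$$0\le\sum_{x\in S^N}q^xI(q\|u_x)\le G(q)-V(y). \tag{4}$$

*In particular, $V_N\le G^*$.*

**Proof.** By (3), $\sum_xq^xy_x^Tq\ge0$. Apply (2) to each $y_x$, multiply by $q^x$, and sum. ∎

## 3. Existence theorem

We construct dual solutions one letter at a time. Fix $\Lambda>0$ and let

$$L=\Big\{\ell\in\mathbb R^r:\ell\ge0,\ \sum_k\ell_k\le\Lambda\Big\},\qquad K_\ell=\sum_k\ell_kK_k .$$

Given $y\in\mathbb R^n$, $\eta\in(0,1]$ and $\ell\in L$, define

$$C_{ij}(\ell)=\tfrac12(1-\eta)(y_i+y_j)-\eta(K_\ell)_{ij}. \tag{5}$$

The positive matrix $(p_je^{C_{ij}(\ell)})$ has a Perron root $\rho(\ell)$ and a positive right eigenvector $\psi$. Define $n$ successors $y^1,\dots,y^n$ of $y$ by

$$y^i_j=C_{ij}(\ell)+\log\psi_j-\log\psi_i . \tag{6}$$

The eigenvector equation says that $W(y^i)=-\log\rho(\ell)$ for every $i$. The terms involving $\psi$ cancel when summed against $q_iq_j$, so

$$\sum_iq_i\,(y^i)^Tq=(1-\eta)\,y^Tq-\eta\sum_k\ell_kg_k(q)\qquad(q\in\Delta). \tag{7}$$

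**Lemma 1.** *The function $-\log\rho$ is concave on $L$, and*

$$\max_{\ell\in L}\{-\log\rho(\ell)\}\ge(1-\eta)W(y)+\eta F(\Lambda)-\tfrac12\eta^2\Lambda^2 .$$

**Proof.** Let $\Pi$ be the compact convex set of probability distributions $\pi$ on $S\times S$ whose two marginals agree. Denote the common marginal by $q$, and put

$$E(\pi)=\sum_{i,j}\pi_{ij}\log\frac{\pi_{ij}}{q_ip_j}=G(q)+I(\pi\|qq^T).$$

The function $E$ is continuous. It is convex by the first expression and the joint convexity of cross-entropy.

For $q_i>0$, let $\pi^i=(\pi_{ij}/q_i)_j$. Since the marginals agree, (6) gives $\langle C(\ell),\pi\rangle=\sum_{i,j}\pi_{ij}y^i_j$. Hence, by (2),

$$E(\pi)-\langle C(\ell),\pi\rangle=-\log\rho(\ell)+\sum_{i:q_i>0}q_iI(\pi^i\|u(y^i)).$$

The last sum is nonnegative. It vanishes when $\pi_{ij}=q_iu(y^i)_j$, with $q$ the stationary distribution of the stochastic matrix $(u(y^i)_j)$. Thus

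$$-\log\rho(\ell)=\min_{\pi\in\Pi}\{E(\pi)-\langle C(\ell),\pi\rangle\}.$$

The expression in braces is affine in $\ell$, which proves concavity. By the minimax theorem, the maximum over $L$ equals

$$\min_{\pi\in\Pi}\Big\{G(q)+I(\pi\|qq^T)-(1-\eta)y^Tq+\eta\Lambda\max\big(0,\max_k\langle K_k,\pi\rangle\big)\Big\}. \tag{8}$$

Put $\tau=\sum_{i,j}|\pi_{ij}-q_iq_j|$. Pinsker's inequality gives $I(\pi\|qq^T)\ge\tau^2/2$, and (1) gives $\langle K_k,\pi\rangle\ge g_k(q)-\tau$. The expression in braces in (8) is therefore at least

$$(1-\eta)\{G(q)-y^Tq\}+\eta\{G(q)+\Lambda v(q)\}+\{\tfrac12\tau^2-\eta\Lambda\tau\}.$$

These three braces are bounded below by $W(y)$, $F(\Lambda)$ and $-\eta^2\Lambda^2/2$, respectively. ∎

Iterating the lemma gives the main estimate.

**Theorem 2.** *For every normalized Program* P, *consistent or not, every $\Lambda>0$ and every $N\ge0$, Program* D$_N$ *has a feasible solution with $\sigma=0$, with $\sum_k\lambda_k(q)\le\Lambda$ on $\Delta$, and with*

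$$V(y)\ \ge\ \frac{N\,F(\Lambda)^2}{N\,F(\Lambda)+2\Lambda^2}. \tag{9}$$

*In particular, if $\Lambda$ is exact and $N\ge1$, then*

$$0\le G^*-V_N\le\frac{2\Lambda^2G^*}{NG^*+2\Lambda^2}\le\frac{2\Lambda^2}{N}. \tag{10}$$

**Proof.** Write $F=F(\Lambda)$. If $F=0$, take all variables to be zero. Otherwise choose any $B\ge F$ and set

$$e_t=\Big(\frac1B+\frac t{2\Lambda^2}\Big)^{-1},\qquad\eta_t=\min\{1,e_t/\Lambda^2\}. \tag{11}$$

Assign the zero vector to the empty word. Given $y_x$ with $x\in S^t$, apply Lemma 1 with $y=y_x$ and $\eta=\eta_t$. Let $\ell_x$ be a maximizer, and let $y_{xi}$, $i\in S$, be the successors (6).

We first check feasibility. Define vectors of polynomials by $\lambda^{(0)}=0$ and

$$\lambda^{(t+1)}(q)=(1-\eta_t)\lambda^{(t)}(q)+\eta_t\sum_{x\in S^t}q^x\ell_x .$$

The components of $\lambda^{(t)}$ have nonnegative coefficients and degree at most $t$, and their sum is at most $\Lambda$ on $\Delta$. By (7) and induction,

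$$\sum_{x\in S^t}q^xy_x^Tq=-\sum_k\lambda_k^{(t)}(q)g_k(q).$$

This is (3) with $\sigma=0$.

Next we show that $W(y_x)\ge F-e_t$ for all $x\in S^t$. This holds at $t=0$. If it holds at $t$, Lemma 1 gives

$$F-W(y_{xi})\le(1-\eta_t)e_t+\tfrac12\eta_t^2\Lambda^2. \tag{12}$$

Put $a=e_t/(2\Lambda^2)$, so that $e_{t+1}=e_t/(1+a)$. There are two cases.

*Case 1:* $a\le\frac12$. The right side of (12) equals $e_t(1-a)$, which is at most $e_{t+1}$.

*Case 2:* $a>\frac12$. The right side equals $\Lambda^2/2$, whereas $e_{t+1}=2\Lambda^2a/(1+a)>2\Lambda^2/3$.

The induction is complete. For $B=F$, the number $F-e_N$ is the right side of (9). Together with Theorem 1, this gives (10). ∎

We can now prove the strong duality theorem. Its last assertion is the convex case treated in [7, Theorem 5].

**Theorem 3.** *For arbitrary symmetric $H_k$, Program* P *is consistent if and only if $\sup_NV_N$ is finite. In all cases $\lim_NV_N=G^*$. If every $H_k$ is positive semidefinite, then already $V_0=G^*$.*

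**Proof.** We first show that $A=\sup_\Lambda F(\Lambda)$ equals $G^*$. Since $A\le G^*$, we may suppose that $A$ is finite. A penalized minimizer $q_\Lambda$ satisfies $G(q_\Lambda)\le A$ and $v(q_\Lambda)\le A/\Lambda$. Any cluster point as $\Lambda\to\infty$ is thus feasible, with value at most $A$. Hence $A=G^*$.

By (9), $\lim_NV_N\ge F(\Lambda)$ for every $\Lambda$. Theorem 1 now gives the first two assertions.

Suppose that all $H_k$ are positive semidefinite. By the minimax theorem, some $\ell\in L$ satisfies $F(\Lambda)=\min_{q\in\Delta}\{G(q)+q^TK_\ell q\}$. The minimizer $u$ is positive, because $s\log s$ has slope $-\infty$ at zero. Stationarity gives $u=u(y)$ for $y=-2K_\ell u+(u^TK_\ell u)\mathbf 1$. By (2), $W(y)=G(u)-y^Tu=F(\Lambda)$. On $\Delta$,

$$y^Tq+\sum_k\ell_kg_k(q)=\tfrac12\sum_k\ell_k(q-u)^TH_k(q-u),$$

which is a sum of squares of affine functions. Thus $V_0\ge F(\Lambda)$ for every $\Lambda$. ∎

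We do not claim dual attainment. It can fail even for the perturbed dual, contrary to one assertion of [7, Theorem 4]. For $n=2$ and the constraint $q_1\le0$, that dual maximizes the bounded, strictly increasing function $-\log(p_1e^{-\lambda}+p_2)$.

Theorem 2 also gives a bound when no exact penalty exists. Let $G_\delta$ be the value of Program P with its constraints relaxed to $g_k\le\delta$.

**Corollary 1.** *For all $\delta>0$ and $N\ge1$,*

$$V_N\ge\frac{N\delta^2G_\delta}{N\delta^2+2G_\delta}.$$

*If the relaxed program is inconsistent, the right side is read as $N\delta^2/2$.*

**Proof.** The case $G_\delta=0$ is immediate. For finite $a$ with $0<a\le G_\delta$, each $q\in\Delta$ has either $G(q)\ge a$ or $v(q)>\delta$. Hence $F(a/\delta)\ge a$. The right side of (9) increases with $F$, so $V_N\ge N\delta^2a/(N\delta^2+2a)$. Let $a$ increase to $G_\delta$. ∎

## 4. Sharpness of the bound

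For exact $\Lambda$ and $G^*>0$, inequality (9) reads

$$\frac{V_N}{G^*}\ge\frac s{1+s},\qquad s=\frac{NG^*}{2\Lambda^2}.$$

We show that this function cannot be increased at any $s$. By (4), a dual solution is an estimator $x\mapsto u_x$ of $q$ from $N$ observations, and its risk is at most $G(q)-V(y)$. A statistical lower bound therefore limits the dual value. The calculation parallels Pinsker's asymptotic minimax bound [13].

**Theorem 4.** *For every $s>0$ and $\zeta>0$, there are $n$, $p$ and $\Lambda$ with the following property. For each sufficiently large $N$ there is a normalized Program* P *with one constraint for which $\Lambda$ is exact, and these programs satisfy*

$$\lim_{N\to\infty}\frac{NG^*}{2\Lambda^2}=s,\qquad\limsup_{N\to\infty}\frac{V_N}{G^*}\le\frac s{1+s}+\zeta .$$

*This remains true if $\lambda_1$ and $\sigma$ in* (3) *may be arbitrary nonnegative functions on $\Delta$. In particular, the constant* 2 *in the bound $2\Lambda^2/N$ cannot be reduced.*

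**Proof.** We use the following known fact [5]. If $d\ge4$ is a power of 4, then $\mathbb R^d$ has $M=d/2+1$ orthonormal bases such that any two vectors from different bases have inner product $\pm d^{-1/2}$. Fix $\kappa\in(0,1)$ and a large such $d$. All $o(1)$ terms refer to $N\to\infty$ with $\kappa$, $d$ and $s$ fixed.

*The programs.* The states are the basis vectors and their negatives, so $n=2Md$. Let $p$ be uniform, and let $\phi_i$ be $\sqrt d$ times the $i$th vector. Then

$$\sum_ip_i\phi_i=0,\qquad\sum_ip_i\phi_i\phi_i^T=I_d.$$

Put $R_{ij}=\phi_i^T\phi_j/\sqrt d=\pm1$ if $i$ and $j$ come from different bases, and $R_{ij}=0$ otherwise.

For $q\in\mathbb R^n$, let $\theta_m(q)$ be the sum of $q_i\phi_i$ over the states from the $m$th basis, and let $\theta(q)=\sum_m\theta_m(q)$. By the Cauchy–Schwarz inequality,

$$q^TRq=\frac{|\theta(q)|^2-\sum_m|\theta_m(q)|^2}{\sqrt d}\le\mu|\theta(q)|^2,\qquad\mu=\frac{1-1/M}{\sqrt d}. \tag{13}$$

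For $z\in\mathbb R^d$, define $q(z)_i=p_i(1+z^T\phi_i)$. This vector lies in $\Delta$ when $z$ is small. It has $\theta_m(q(z))=z/M$, so $\theta(q(z))=z$ and equality holds in (13).

Set

$$\Lambda=\frac{1+\kappa}{2\mu},\qquad a=2\Lambda\sqrt{s/N},\qquad g_1(q)=\mu a^2-q^TRq .$$

The constraint $g_1\le0$ is normalized.

*The primal value.* As $q,u\to p$ in $\Delta$, Taylor's formula and Bessel's inequality give

$$I(q\|u)=(1+o(1))\sum_i\frac{(q_i-u_i)^2}{2p_i}\ge(1-o(1))\frac{|\theta(q)-\theta(u)|^2}2. \tag{14}$$

For large $N$ and $|z|=a$, the point $q(z)$ is feasible, so $G^*\le(1+o(1))a^2/2$. Optimal solutions therefore tend to $p$. They satisfy $|\theta(q)|\ge a$ by (13), and (14) yields

$$G^*=(1+o(1))a^2/2 .$$

Hence $NG^*/(2\Lambda^2)\to s$.

*Exactness.* A minimizer $q$ of $G+\Lambda v$ has $G(q)\le G^*$, so it also tends to $p$. If it were infeasible, it would be a local minimizer of $G(q)-\Lambda q^TRq$ in the relative interior of $\Delta$. Take $h_i=p_iz^T\phi_i$ with $|z|=1$. Then $\sum_ih_i=0$ and $h^TRh=\mu$. The second derivative in direction $h$ is

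$$\sum_i\frac{h_i^2}{q_i}-2\Lambda\mu=-\kappa+o(1)<0,$$

a contradiction. Thus $\Lambda$ is exact for large $N$.

*A distribution on feasible points.* Let $\gamma$ be the centered Gaussian density on $\mathbb R^d$ with covariance $(1+\kappa)I_d/d$. Choose a smooth function $\chi$, independent of $d$, with compact support in $(1,1+2\kappa)$ and equal to one near $1+\kappa$. Let $f(z)=\chi(|z|^2)^2\gamma(z)/Z$, where $Z$ makes $f$ a probability density. Its Fisher information is

$$J=\int_{f>0}\frac{|\nabla f|^2}{f}=\frac1Z\int\Big(4\chi'(|z|^2)-\frac{d\,\chi(|z|^2)}{1+\kappa}\Big)^2|z|^2\gamma(z)\,dz .$$

As $d\to\infty$, $|z|^2\to1+\kappa$ in probability under $\gamma$. Hence $Z\to1$ and $J/d^2\to1/(1+\kappa)$. We take $d$ large enough that $J\le d^2$.

*The dual value.* Consider any dual feasible solution. Draw $z$ from $f$, and then draw $x\in S^N$ with probability $q(az)^x$. For large $N$, every such $q(az)$ is primal feasible. By (4) and (14),

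$$V(y)\le(1+2\kappa+o(1))\frac{a^2}2-\mathbb E\,I(q(az)\|u_x). \tag{15}$$

Let $\hat z(x)$ be the projection of $\theta(u_x)/a$ onto the ball of radius 2 about the origin, which contains the support of $f$. Uniformly in $z$, $x$ and the dual solution,

$$I(q(az)\|u_x)\ge(1-o(1))\frac{a^2}2|\hat z(x)-z|^2. \tag{16}$$

Indeed, if the left side is at least $8a^2$, this follows from $|\hat z-z|\le4$. Otherwise $\|u_x-q(az)\|_1\le4a$ by Pinsker's inequality, and (14) applies.

We finish with the van Trees argument [8]. Let $\xi=\nabla_z\log\big(f(z)q(az)^x\big)$. Integration by parts gives $\mathbb E[(\hat z-z)^T\xi]=d$. Given $z$, the scores of the $N$ letters are independent with mean zero. Since $|\phi_i|^2=d$,

$$\mathbb E|\xi|^2=J+N\,\mathbb E\sum_i\frac{a^2p_i^2|\phi_i|^2}{q(az)_i}\le d^2+4\Lambda^2sd+o(1).$$

The Cauchy–Schwarz inequality now gives

$$\mathbb E|\hat z-z|^2\ge\frac1{1+\beta s}-o(1),\qquad\beta=\frac{4\Lambda^2}d=\Big(\frac{1+\kappa}{1-1/M}\Big)^2 .$$

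Combining this with (15) and (16), we obtain

$$\limsup_{N\to\infty}\frac{V_N}{G^*}\le1+2\kappa-\frac1{1+\beta s}.$$

The right side is at most $s/(1+s)+\zeta$ if $\kappa$ is chosen small and then $d$ large.

Dual feasibility entered only through (4), which needs only the nonnegativity of $\lambda_1$ and $\sigma$. Finally,

$$\liminf_{N\to\infty}\frac{N(G^*-V_N)}{\Lambda^2}\ge2s\Big(\frac1{1+s}-\zeta\Big),$$

and this is arbitrarily close to 2 for large $s$ and small $s\zeta$. ∎

## 5. Dual-to-primal conversion

The distributions $u_x$ need not be feasible. To correct them, define for $u\in\Delta$ the convex functions

$$h_k(q;u)=g_k(u)+2(q-u)^TK_ku+\|q-u\|_1^2 .$$

By (1), for $q\in\Delta$,

$$g_k(q)\le h_k(q;u)\le g_k(q)+2\|q-u\|_1^2. \tag{17}$$

Every feasible point of the following convex program is therefore feasible for Program P.

**Program P$(u)$**

$$\text{Min}\quad G(q)\qquad\text{s.t.}\quad q\in\Delta,\quad h_k(q;u)\le0,\quad k=1,\dots,r.$$

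Call an optimal solution $q^*$ of Program P *regular* if there are $w\in\Delta$ and $\alpha\in(0,1]$ such that

$$g_k(q^*)+2(w-q^*)^TK_kq^*\le-\alpha,\qquad k=1,\dots,r. \tag{18}$$

This is the Mangasarian–Fromovitz condition relative to $\Delta$. The next lemma is a version of the classical exact penalty theorem [9]. We include a proof because $G$ is not Lipschitz.

**Lemma 2.** *If Program* P *is consistent and all its optimal solutions are regular, then some $\Lambda$ is exact.*

**Proof.** Otherwise all penalized minimizers $q_\Lambda$ are infeasible. As in the proof of Theorem 3, they converge along a sequence $\Lambda\to\infty$ to an optimal solution $q^*$. Take $w$ and $\alpha$ from (18).

For large $\Lambda$ in this sequence, every $g_k$ that is positive at $q_\Lambda$ has derivative at most $-\alpha/2$ in the direction $w-q_\Lambda$. By convexity, the derivative of $G$ in that direction is at most $G(w)$. Thus $G+\Lambda v$ decreases in that direction once $\Lambda>2G(w)/\alpha$, a contradiction. ∎

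**Theorem 5.** *Let $q^*$ be any optimal solution of Program* P, *and let a feasible solution of Program* D$_N$ *satisfy $G^*-V(y)\le\varepsilon$.*

(a) *Some word $x$ satisfies $I(q^*\|u_x)\le\varepsilon$.*

(b) *Suppose that* (18) *holds and $\varepsilon\le\alpha^2/640$. For every $u\in\Delta$ with $I(q^*\|u)\le\varepsilon$, Program* P$(u)$ *has an optimal solution $\hat q$. It is feasible for Program* P, *and*

$$0\le G(\hat q)-V(y)\le\Big(1+\frac{16\,G(w)}\alpha\Big)\varepsilon .$$

**Proof.** Part (a) follows from (4).

For (b), let $t=16\varepsilon/\alpha\le1$ and $q=(1-t)q^*+tw$. By (1), (18) and the feasibility of $q^*$, we have $g_k(q)\le-t\alpha+4t^2$. Pinsker's inequality gives

$$\|q-u\|_1^2\le(2t+\sqrt{2\varepsilon})^2\le8t^2+4\varepsilon.$$

Hence, by (17),

$$h_k(q;u)\le-t\alpha+20t^2+8\varepsilon=-8\varepsilon+5120\,\varepsilon^2/\alpha^2\le0 .$$

The compact feasible set of Program P$(u)$ thus contains $q$. Convexity gives $G(\hat q)\le G(q)\le G^*+tG(w)$, which proves the upper bound. The lower bound is Theorem 1. ∎

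With an exact $\Lambda$ and a regular optimal solution, Theorems 2 and 5 therefore produce a feasible primal-dual pair for every $N\ge1280\Lambda^2/\alpha^2$. Its gap is at most $(1+16G(w)/\alpha)\,2\Lambda^2/N$.

## 6. Computational issues

A full dual solution has one vector for each word, but any single vector can be computed from the prefixes of its word alone. Suppose that $p$ is infeasible and that an exact $\Lambda$ is known. The following procedure samples one word.

*Step 1:* Choose $B\ge G^*$, for example $B=\Lambda v(p)$, and $\varepsilon\in(0,B)$. With $e_t$ as in (11), let $N$ be the least integer such that $e_N\le\varepsilon/2$. Set $y=0$ and $t=0$.

*Step 2:* With $\eta=\eta_t$ in (5), maximize the smooth concave function $-\log\rho(\ell)$ over $L$.

*Step 3:* Draw $i$ from $u(y)$, replace $y$ by the successor $y^i$ in (6), and increase $t$ by one. If $t<N$, return to Step 2.

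*Step 4:* Put $u=u(y)$, and solve Program P$(u)$ if it is consistent.

**Theorem 6.** *Under these assumptions, for each optimal solution $q^*$, the event $I(q^*\|u)\le\varepsilon$ has probability at least*

$$\tfrac14e^{-2B}\Big(\frac{\varepsilon}{2B}\Big)^{4\Lambda^2}.$$

**Proof.** Fix a rule for choosing maximizers in Step 2, so that the procedure follows one branch of the construction in Theorem 2. Let $\mathbb P$ be the law of the sampled word, and let $\mathbb Q(x)=(q^*)^x$.

At degree $t$, the constructed dual solution has value at least $G^*-e_t$. The chain rule for cross-entropy and (4) give

$$I(\mathbb Q\|\mathbb P)=\sum_{t<N}\sum_{x\in S^t}(q^*)^xI(q^*\|u_x)\le\sum_{t<N}e_t\le B+2\Lambda^2\log\frac B{e_{N-1}}\le B+2\Lambda^2\log\frac{2B}\varepsilon .$$

The middle estimate compares the sum with an integral.

Let $A$ be the event in question. By (4) and Markov's inequality, $\mathbb Q(A)\ge\frac12$. The log-sum inequality, applied to $A$ and its complement, gives

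$$I(\mathbb Q\|\mathbb P)\ge\tfrac12\log\frac1{\mathbb P(A)}-\log2.$$

The two estimates prove the theorem. ∎

Three observations may be made.

1. One run solves at most $\lceil4\Lambda^2/\varepsilon\rceil$ concave programs in $r$ variables, and one convex program in $q$. For fixed $\Lambda$ and $B$, the number of runs needed for a fixed probability of success is polynomial in $1/\varepsilon$ and independent of $n$ and $r$. This counts exactly solved subproblems, not bit operations.

2. Every point returned in Step 4 is feasible. Under the hypotheses of Theorem 5(b), a successful run returns a value within $16\varepsilon G(w)/\alpha$ of the global optimum.

3. A deterministic lower bound requires a full dual solution. Since $W$ is concave, the vectors $y_x$ may be averaged over permutations of $x$ without lowering $V(y)$. Thus $\binom{n+N-1}{N}$ vectors suffice.

## 7. Conclusion

Strong duality for quadratically constrained minimum cross-entropy extends to arbitrary symmetric constraint matrices once the dual variables may depend polynomially on the distribution. Convex problems need only degree zero. In general, a Perron–Frobenius recursion constructs dual solutions satisfying (9), with no constraint qualification and no explicit dependence on the size of the problem. For this family of duals, the bound is asymptotically exact in the worst case, even with a single constraint.

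## References

[1] F. Bach, "Sum-of-squares relaxations for information theory and variational inference," arXiv:2206.13285 (2022).

[2] B. Barak, P. Raghavendra and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," *Proceedings of FOCS* (2011).

[3] M. Berta, F. Borderi, O. Fawzi and V.B. Scholz, "Semidefinite programming hierarchies for constrained bilinear optimization," *Mathematical Programming* 194 (2022); arXiv:1810.12197.

[4] F.G.S.L. Brandão and A.W. Harrow, "Quantum de Finetti theorems under local measurements with applications," *Proceedings of STOC* (2013).

[5] A.R. Calderbank, P.J. Cameron, W.M. Kantor and J.J. Seidel, "$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proceedings of the London Mathematical Society* 75 (1997) 436–480.

[6] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, New York, 1998).

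[7] S.C. Fang and J.R. Rajasekera, "Quadratically constrained minimum cross-entropy analysis," *Mathematical Programming* 44 (1989) 85–96.

[8] R.D. Gill and B.Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli* 1 (1995) 59–79.

[9] S.-P. Han and O.L. Mangasarian, "Exact penalty functions in nonlinear programming," *Mathematical Programming* 17 (1979) 251–269.

[10] V. Jain, F. Koehler and A. Risteski, "Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective," arXiv:1808.07226 (2018).

[11] J.B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM Journal on Optimization* 11 (2001) 796–817.

[12] C. Léonard, "Minimization of entropy functionals," arXiv:0710.1462 (2007).

[13] M.S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Problems of Information Transmission* 16 (1980) 120–133.

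[14] M. Plávala, "Tomography shows that the de Finetti hierarchy is complete for global inequality constraints," arXiv:2612.05103 (2026).

[15] D. Poulin and M.B. Hastings, "Markov entropy decomposition: a variational dual for quantum belief propagation," *Physical Review Letters* 106 (2011) 080403.

[16] A. Risteski, "How to calculate partition functions using convex programming hierarchies: provable bounds for variational methods," *Proceedings of COLT* (2016).

[17] H.D. Sherali and C.H. Tuncbilek, "A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique," *Journal of Global Optimization* 2 (1992) 101–112.

[18] J.A. Zeiss, G. Koßmann, R. Schwonnek and M. Plávala, "Finite de Finetti for convex bodies and polynomial optimization," arXiv:2601.15184 (2026).

[19] J. Zhang and P.L. Brockett, "Quadratically constrained information theoretic analysis," *SIAM Journal on Applied Mathematics* 47 (1987) 871–885.
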